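# The Margitron on a Fixed Training Set: Exact Maximum Margin below a Critical Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Margitron with exponent $\epsilon$ is guaranteed a fraction $1-O(\epsilon)$ of the maximum margin when its threshold parameter $b$ is large. We determine what it really loses on any fixed training set under the worst order of presentation. For small $\epsilon$ the loss in the limit $b\to\infty$ is either exactly $0$, or $e^{-\Theta(1/\epsilon)}$, or $\Theta(\epsilon^2)$, and the geometry of the support vectors decides which. In the first case one fixed $\epsilon$ yields the maximum margin hyperplane, with an error at most inversely proportional to the number of updates. On every fixed training set accuracy $\delta$ is reachable in $O(1/\delta)$ updates. For presentation in epochs we also give an explicit exponent below which nothing is lost.

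## 1 Introduction

The Perceptron [16,12] examines one pattern at a time, accepts the patterns in any order and never retracts an update. This makes a large margin hard to secure, since a pattern added early keeps its weight even if it later proves irrelevant. The Perceptron with margin is guaranteed only up to $1/2$ of the maximum margin [9]. ROMMA [10] and ALMA [5] modify the update and reach a fraction $1-\delta$ in $O(\delta^{-2})$ updates.

Panagiotakopoulos and Tsampouka showed that the update may be left alone. Their Margitron [13] lets the margin threshold grow with exponent $1-\epsilon$. As its parameter $b$ tends to infinity the guaranteed fraction tends to $1-\epsilon/2$ or to $(1+\epsilon)^{-1}$, depending on the version. With $b$ tuned to the maximum margin, accuracy $\delta$ costs $O(\delta^{-1}\ln\delta^{-1})$ updates, a dependence on $\delta$ which the later algorithms of [14,15] match but do not improve. The fractions observed are much larger than the guaranteed ones. With $\epsilon=0.2$ they are estimated in [13] to exceed $0.97$, and [15] reports such discrepancies as typical.

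Sharper results on a fixed training set are known for gradient methods which use all the patterns in every step. Soudry et al. [17] found for the logistic loss that the asymptotics depend on whether the support vectors are degenerate and on whether they span the data. Closest to our subject is the work of Lizama [11], who raises the threshold of the hinge loss whenever the loss vanishes. Assuming spanning support vectors, he obtains the rate $O(1/t)$ by discarding the other patterns and trapping the iterates near the optimal ray, an outline which our proof shares. Faster full-batch methods appear in [8,18]. None of these analyses covers an arbitrary order of presentation, or an algorithm which stops at a time dictated by a preset threshold.

Here we ask which hyperplane the Margitron actually returns as $b\to\infty$ with $\epsilon$ held fixed. The known bounds suggest that a loss proportional to $\epsilon$ remains. We prove that for small $\epsilon$ this is true of no training set. If the support vectors are non-degenerate and span the data, there is a critical exponent below which the limit is exactly the maximum margin hyperplane, whatever the order of presentation. In all other cases we find the order of the loss. The main tool is a form of the perceptron cycling theorem which gives contraction in addition to boundedness.

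In Section 2 we recall the algorithm and sort training sets into three types. The theorems are proved in Section 3 and illustrated in Section 4. Section 5 concludes.

## 2 The Algorithm and the Three Types of Training Sets

Let $S$ be a finite set of patterns, augmented if a bias is wanted and multiplied by their labels. We assume $\|y\|\le1$ on $S$, which only rescales $b$. Let
$$\gamma=\max_{\|u'\|=1}\ \min_{y\in S}\ u'\cdot y>0$$
be the maximum directional margin, attained at the unit vector $u$. The *support vectors* form the set $S_0=\{y\in S: u\cdot y=\gamma\}$, whose span we denote by $V$. It is standard that $\gamma u$ is the point of $\operatorname{conv}S$ nearest to the origin and that it lies in $\operatorname{conv}S_0$.

The Margitron starts from $a_0=0$ and sets $a_{t+1}=a_t+y$, where $y$ is a *misclassified* pattern, i.e. one with $a_t\cdot y\le\Theta_t$. Here $\Theta_0=0$ and, for $t\ge1$ and $0<\epsilon\le1$,
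$$\Theta_t=b\,t^{1-\epsilon}\quad(t\text{-margitron}),\qquad \Theta_t=b\,\|a_t\|^{1-\epsilon}\quad(\ell\text{-margitron}).$$
A *run* is any such sequence, continued until the time $t_c$ at which no pattern is misclassified. Runs are finite [13] and they cover all orders of presentation. We write
$$u_t=a_t/\|a_t\|,\qquad C(t)=\Theta_t/\|a_t\|,\qquad f=\min_{y\in S}u_{t_c}\cdot y/\gamma .$$
Our object is the *limiting loss*
$$E(\epsilon)=\limsup_{b\to\infty}\ \max_{\text{runs}}\ (1-f).$$
Since $\gamma u\in\operatorname{conv}S$ gives $f\le u_{t_c}\cdot u$, the loss and the error in direction are related by
$$\tfrac12\|u_{t_c}-u\|^2\le1-f\le\|u_{t_c}-u\|/\gamma. \tag{1}$$

We call $S$ *regular* if every subset of $S_0$ whose convex hull contains $\gamma u$ spans $V$. The three types are as follows.

- **Type I:** $S$ is regular and $S\subset V$.
- **Type II:** $S$ is regular and $S\not\subset V$.
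- **Type III:** $S$ is not regular.

For example, $S$ is regular if its support vectors are linearly independent and have positive dual coefficients. In type III some pattern lies on a hyperplane determined by other patterns, so these sets have Lebesgue measure zero.

We trade $b$ for a time scale $\tau$, defined by $b=\gamma^2\tau^\epsilon$ for the $t$-margitron and by $b=\gamma^{1+\epsilon}\tau^\epsilon$ for the $\ell$-margitron. Let $a_t=s_tu+z_t$ with $z_t\perp u$. Novikoff's bound $\|a_t\|\ge s_t\ge\gamma t$ gives, for both versions and $t\ge1$,
$$\Theta_t\ge\gamma^2t\,(\tau/t)^\epsilon,\qquad C(t)\le\gamma\,(\tau/t)^\epsilon. \tag{2}$$
We call $b$ *admissible* if $\tau\ge\epsilon^{-2}$ and, for the $t$-margitron only, also $b\ge2\gamma$.

Finally, let $X=\{y-\gamma u:y\in S_0\}$ and $W=\operatorname{span}X$. Then $0\in\operatorname{conv}X$, and $V$ is the orthogonal sum of $\mathbb Ru$ and $W$. Regularity means that every subset of $X$ with $0$ in its convex hull spans $W$. The support vector $\gamma u+x$ is misclassified precisely when
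$$z_t\cdot x\le h_t\equiv\Theta_t-\gamma s_t. \tag{3}$$
Thus, once only support vectors cause updates, $z_t$ performs a Perceptron with threshold $h_t$ on the inseparable set $X$. This threshold rises to order $\epsilon\tau$ and then returns to zero at a speed of order $\epsilon$. We must find out whether $z_t$ is forced to follow it down.

## 3 Theoretical Analysis

The letters $c$ and $K$ denote positive constants which depend only on $S$ and may change from line to line. "Small $\epsilon$" means $\epsilon$ below such a constant. Statements refer to both versions of the algorithm unless one is named. For $x\ne0$ let $\hat x=x/\|x\|$ and let $P_x$ be the orthogonal projection onto $x^\perp$.

The first lemma is known, see Güntürk and Thao [6]. We include a short proof.

**Lemma 1.** *There is $L\ge1$ such that every finite sequence $v_{j+1}=P_{x_j}v_j$ with $x_j\in X\setminus\{0\}$ has length $\sum_j\|v_{j+1}-v_j\|\le L\|v_0\|$.*

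*Proof.* Let $F$ be the span of the $x_j$ and $k=\dim F$. The component orthogonal to $F$ never moves, so we may assume $v_0\in F$. Let $\sigma\in(0,1]$ bound from below the distance of any $\hat x$ from any subspace which is spanned by elements of $X$ and does not contain $x$. With $v_n$ the last term, put $D^2=\|v_0\|^2-\|v_n\|^2=\sum_j(\hat x_j\cdot v_j)^2$.

We first show by induction that $\|v_0\|\le(3/\sigma)^kD$, which is trivial for $k=0$. Let $j$ be the first index for which $x_0,\dots,x_j$ span $F$. Write $v_0=v'+v''$ with $v'$ in the span of $x_0,\dots,x_{j-1}$ and $v''$ orthogonal to it. Then $\|v_j-v''\|\le\|v'\|\le(3/\sigma)^{k-1}D$. Moreover $\sigma\|v''\|\le|\hat x_j\cdot v''|\le D+\|v'\|$, and the claim follows.

Hence a sequence whose $x_j$ span $F$ contracts norms in $F$ by a factor $q<1$ depending only on $X$. Cut a given sequence into consecutive minimal blocks spanning $F$, followed by a remainder which does not span $F$. If $L_{k-1}$ serves for smaller dimensions, each piece has length at most $L_{k-1}+1$ times its initial norm. So $L_k=(L_{k-1}+1)/(1-q)$ serves for dimension $k$. ∎

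An *$h$-walk* is a sequence $z_0,\dots,z_n\in W$ with $z_{j+1}=z_j+x_j$, $x_j\in X$ and $z_j\cdot x_j\le h$.

**Lemma 2.** *There is $M\ge1$ such that every $h$-walk has the following properties.*

*(a) If $h\ge0$, then $\|z_n\|\le\|z_0\|+M(h+1)$.*

*(b) If $h\le-1$, then $n\le M\|z_0\|$.*

*(c) If $S$ is regular, $h\ge0$ and $n\ge M\|z_0\|$, then $\|z_n\|\le M(h+1)$.*

*Proof.* The case $X=\{0\}$ is trivial. Otherwise let $r_0\le1$ be the least non-zero norm in $X$. Let $N(v)$ be the supremum of the lengths of the sequences of Lemma 1 which start at $v$. As a supremum of seminorms $N$ is convex. Also $0\le N(v)\le L\|v\|$ and
$$N(P_xv)+|\hat x\cdot v|\le N(v). \tag{4}$$
By convexity every $v'$ on the segment $[v,P_xv]$ satisfies
$$N(v')\le N(v)-\|v'-v\|,\qquad\|v'\|\le\|v\|. \tag{5}$$

If $h\le-1$, then $x_j\ne0$ and $-\hat x_j\cdot z_j\ge\|x_j\|$, so $z_{j+1}\in[z_j,P_{x_j}z_j]$. Each step therefore lowers $N$ by at least $r_0$, which proves (b).

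Now let $h\ge0$ and $H=(h+1)/r_0$, so that $\hat x_j\cdot z_{j+1}\le H$ whenever $x_j\neq0$. The convex set
$$B=\{p:\ p\cdot v\le HN(v)\ \text{for all }v\}$$
contains $0$ and lies in the ball of radius $LH$. By (4), $p\in B$ implies $P_xp+H\hat x\in B$.

We split the walk as $z_j=w_j+p_j$ with $p_j\in B$, starting from $w_0=z_0$ and $p_0=0$. A zero step changes nothing. For a step $x\ne0$ let $\alpha=\min\{\|x\|,\max\{0,-\hat x\cdot w_j\}\}$ and put
$$w_{j+1}=w_j+\alpha\hat x,\qquad p_{j+1}=p_j+(\|x\|-\alpha)\hat x .$$
Then $w_{j+1}\in[w_j,P_xw_j]$. If $p_j$ moves, then $\hat x\cdot w_{j+1}\ge0$, so $\hat x\cdot p_j<\hat x\cdot p_{j+1}\le H$. In that case $p_{j+1}$ lies between $p_j$ and $P_xp_j+H\hat x$ and hence in $B$. By (5) we conclude that
$$\|z_j-w_j\|\le LH,\qquad\|w_j\|\le\|z_0\|,\qquad\sum_j\|w_{j+1}-w_j\|\le L\|z_0\|. \tag{6}$$
In particular $\|z_n\|\le\|z_0\|+LH$, which is (a).

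For (c) choose $\kappa\in(0,1]$ such that every non-empty $Y\subseteq X$ satisfies
$$\operatorname{dist}(0,\operatorname{conv}Y)\ge\kappa\qquad\text{or}\qquad\max_{x\in Y}z\cdot x\ge\kappa\|z\|\ \text{ for all }z\in W. \tag{7}$$
To see that $\kappa$ exists, suppose that $0$ is a combination of $Y'\subseteq Y$ with positive coefficients. A vector $z\in W$ with $z\cdot x\le0$ on $Y'$ is orthogonal to $Y'$, so it vanishes by regularity. Compactness of the unit sphere and finiteness of $X$ now give (7).

Let $A=(2L+2)/\kappa$ and $k=\lceil(2L+1)H/\kappa\rceil\le AH$. If $\|z_0\|\le H$, then $\|z_n\|\le(L+1)H$. Otherwise a walk with $n\ge2AL\|z_0\|$ contains more than $L\|z_0\|/H$ disjoint windows of $k$ steps. By (6), in one of them $w$ moves by less than $H$, and so $z$ moves by less than $(2L+1)H\le\kappa k$.

The set $Y$ of steps used in that window violates the first alternative in (7). The first point $z$ of the window satisfies $z\cdot x\le h+k$ on $Y$, so the second alternative gives $\|z\|\le(1+A)H/\kappa$. Applying (6) from there on yields $\|z_n\|\le(1+A)H/\kappa+LH$. This proves (c) for a large enough $M$. ∎

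*Remark 1.* Part (a) is a form of the cycling theorem of Block and Levin [3], for which quantitative versions are given in [1,7]. A norm like $N$ occurs in Beyn and Elsner [2], and invariant convex sets are treated by duality in Dupuis and Ramanan [4]. What we need beyond boundedness is the splitting (6) and its consequence (c), by which the walk forgets its starting point in linear time, in any order.

**Lemma 3.** *Let $\eta=1/(8M)$. There are constants $c_0,K_0>0$ such that, with $t_1=\lceil K_0+e^{-c_0/\epsilon}\tau\rceil$, every run with small $\epsilon$ and admissible $b$ has the following properties.*

*(a) Some support vector is misclassified at every $t<\gamma\tau/3$, and $\gamma\tau/3\le t_c\le9\tau$. In particular $t_1\le K\epsilon^2t_c$.*

*(b) For $t_1\le t\le t_c$ only support vectors can be misclassified, and $\|z_t\|\le\eta t$.*

*(c) We have $h_{t_c}<0$ and, for $t_1\le t\le t_c$,*
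$$h_t\le h_{t_c}+4\epsilon(t_c-t)+\|z_t\|^2/t .$$

*Proof.* (a) Since $\gamma u\in\operatorname{conv}S_0$, some support vector is misclassified whenever $C(t)\ge\gamma$. For the $\ell$-margitron this holds for $t\le\gamma\tau$, because $\|a_t\|\le t$.

For the $t$-margitron suppose that $C(t)<\gamma$. From $C(t)\ge bt^{-\epsilon}$ and $b\ge2\gamma$ we get $t>2^{1/\epsilon}$. Summing $\|a_{j+1}\|^2\le\|a_j\|^2+1+2\Theta_j$ gives $\|a_t\|^2\le t+\frac{2}{2-\epsilon}t\Theta_t$. With $Q=(\tau/t)^\epsilon$ the inequality $\Theta_t<\gamma\|a_t\|$ then implies
$$Q^2<\frac1{\gamma^2t}+\frac{2Q}{2-\epsilon}.$$
For small $\epsilon$ this forces $Q\le1+\epsilon$, whence $t\ge\tau/e$.

For the upper bound on $t_c$ we use
$$\|a_{t+1}\|\le\|a_t\|+C(t)+\frac1{2\|a_t\|}\qquad(t\ge1), \tag{8}$$
which is verified by squaring. Summing (8) with the help of (2) we obtain
$$1\le\frac{\|a_t\|}{\gamma t}\le\frac{(\tau/t)^\epsilon}{1-\epsilon}+\frac{2+\ln t}{\gamma^2t}. \tag{9}$$
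If $t\ge9\tau$ and $\epsilon$ is small, the first term on the right is at most $1-\epsilon$, since $\ln9>2$. The second is less than $\epsilon$, since $t\ge\epsilon^{-2}$. This is impossible.

(b) For $t\ge t_1$ we have $(\tau/t)^\epsilon\le e^{c_0}$. By (2) and (9), both $C(t)/\gamma$ and $\|a_t\|/(\gamma t)$ are then below any prescribed number greater than $1$, provided $c_0$, $1/K_0$ and $\epsilon$ are small enough. Since $\|z_t\|^2\le\|a_t\|^2-\gamma^2t^2$, this makes $\|z_t\|/t$ and $\|u_t-u\|\le\|z_t\|/s_t$ as small as we please. Each of the finitely many $y\notin S_0$ then has $u_t\cdot y\ge u\cdot y-\|u_t-u\|>C(t)$. We also arrange that $e^{c_0}\le2$ and $\|a_t\|\le2\gamma t$.

(c) At convergence (3) fails for all $x\in X$, and $0\in\operatorname{conv}X$. Hence $h_{t_c}<0$.

Put $n_t=t$ for the $t$-margitron and $n_t=s_t/\gamma$ for the $\ell$-margitron, and let $g_t=\gamma^2\tau^\epsilon n_t^{1-\epsilon}-\gamma s_t$. For $t_1\le t<t_c$ we have $s_{t+1}=s_t+\gamma$ and $n_{t+1}=n_t+1\le18\tau$. Therefore
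$$g_{t+1}-g_t\ge\gamma^2\big((1-\epsilon)18^{-\epsilon}-1\big)\ge-4\epsilon .$$
For the $t$-margitron $h_t=g_t$. For the $\ell$-margitron and $t\ge t_1$,
$$0\le h_t-g_t=b\big(\|a_t\|^{1-\epsilon}-s_t^{1-\epsilon}\big)\le bs_t^{-\epsilon}(\|a_t\|-s_t)\le2\gamma\,\frac{\|z_t\|^2}{2\gamma t}.$$
The claim follows in both cases. ∎

**Theorem 1.** *On every training set, for small $\epsilon$ and admissible $b$, every run converges in $t_c\le9\tau$ updates with*
$$1-f\le K\epsilon^2 .$$

*Proof.* For $t\ge t_1$ write $z_t=z'_t+\zeta$ with $z'_t\in W$ and $\zeta\perp V$. By Lemma 3(b) the vector $\zeta$ does not depend on $t$, and $\|\zeta\|\le t_1$. Let $Z_t=\max_{t\le j\le t_c}\|z'_j\|$. By (3) and Lemma 3(b,c),
$$z'_t,\dots,z'_{t_c}\ \text{ is an }h\text{-walk with }\ h=4\epsilon(t_c-t)+\eta Z_t+\|\zeta\|. \tag{10}$$
Lemma 2(a) gives $Z_{t_1}\le t_1+M(4\epsilon t_c+\eta Z_{t_1}+t_1+1)$. As $M\eta=1/8$ and $t_1\le K\epsilon^2t_c$, we obtain
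$$\|z_t\|\le K\epsilon t_c\qquad(t_1\le t\le t_c). \tag{11}$$

By Lemma 2(b) and (11), after time $t_1$ at most $K\epsilon t_c$ consecutive updates can occur with $h_t\le-1$. So there is a time $t_2$ with $h_{t_2}>-1$ and $t_c-t_2\le K\epsilon t_c$. For small $\epsilon$ it satisfies $t_2\ge t_c/2\ge t_1$. Lemma 3(c) at $t_2$, together with (11) and $\epsilon^2t_c\ge\gamma/3$, gives $h_{t_c}\ge-K\epsilon^2t_c$. Consequently
$$f>\frac{\Theta_{t_c}}{\gamma\|a_{t_c}\|}=\frac{s_{t_c}}{\|a_{t_c}\|}+\frac{h_{t_c}}{\gamma\|a_{t_c}\|}\ge1-\frac{\|z_{t_c}\|^2}{\gamma^2t_c^2}-K\epsilon^2 ,$$
and (11) completes the proof. ∎

*Remark 2.* Taking $\tau=\epsilon^{-2}$ and $\epsilon$ proportional to $\sqrt\delta$, we see that the $\ell$-margitron reaches accuracy $\delta$ in $O(1/\delta)$ updates on every fixed training set and in every order. Prior knowledge of $\gamma$ can be avoided. A preliminary run of the variable shrinking algorithm of [15] supplies, in $O(\epsilon^{-2}\gamma^{-2})$ updates, a number $\bar\gamma\in[\gamma,\gamma/(1-\epsilon)]$. For $\epsilon\le1/2$ the choice $b=\bar\gamma^{1+\epsilon}\epsilon^{-2\epsilon}$ then gives $\epsilon^{-2}\le\tau\le8\epsilon^{-2}$.

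**Theorem 2.** *For small $\epsilon$ and admissible $b$ every run satisfies*
$$\|u_{t_c}-u\|\le\frac K{t_c}\quad\text{(type I)},\qquad\|u_{t_c}-u\|\le\frac K{t_c}+Ke^{-c_0/\epsilon}\quad\text{(type II)}.$$
*The same bounds hold for $1-f$.*

*Proof.* We keep the notation of the previous proof. Call a power of two $n\le t_c/2$ *good* if $Z_{t_c-n}\le n/(2M)$. By (11), for small $\epsilon$ the largest such power of two is good.

Suppose that $n$ is good and that $n\ge8M^2(\|\zeta\|+1)$. For every $t\ge t_c-n/2$ the walk from $t_c-n$ to $t$ has at least $n/2\ge M\|z'_{t_c-n}\|$ steps. For $\epsilon\le1/(64M^2)$, Lemma 2(c) and (10) therefore give
$$Z_{t_c-n/2}\le M\Big(4\epsilon n+\frac{\eta n}{2M}+\|\zeta\|+1\Big)\le\frac n{16M}+\frac n{16M}+\frac n{8M}=\frac{n/2}{2M}.$$
Thus $n/2$ is good too.

Halving repeatedly we reach a good $n<8M^2(\|\zeta\|+1)$. It follows that $\|z_{t_c}\|\le5M(\|\zeta\|+1)$ and
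$$\|u_{t_c}-u\|\le\frac{\|z_{t_c}\|}{s_{t_c}}\le\frac{5M(\|\zeta\|+1)}{\gamma t_c}.$$
In type I we have $\zeta=0$. In type II we use $\|\zeta\|\le t_1$ and $t_c\ge\gamma\tau/3$. The statement about $f$ follows from (1). ∎

**Theorem 3.** *For every training set and all small $\epsilon$,*
$$\begin{array}{cl}E(\epsilon)=0&\text{in type I},\\[2pt] e^{-K/\epsilon}\le E(\epsilon)\le e^{-c/\epsilon}&\text{in type II},\\[2pt] c\,\epsilon^2\le E(\epsilon)\le K\epsilon^2&\text{in type III}.\end{array}$$

*Proof.* Since $t_c\to\infty$ with $b$, the upper bounds follow from Theorems 1 and 2. For the lower bounds we fix $\epsilon$ and construct runs for large $\tau$.

*Type II.* Take a pattern $y\notin V$. By (2), $\Theta_t\ge t\ge a_t\cdot y$ for $t\le\gamma^{2/\epsilon}\tau$. So the first $k=\lfloor\gamma^{2/\epsilon}\tau\rfloor$ updates may all use $y$. After that we use support vectors for as long as one is misclassified. By Lemma 3(a) this lasts at least until time $\gamma\tau/3\ge t_1$, and by Lemma 3(b) the run is then complete. Hence
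$$\|u_{t_c}-u\|\ge\operatorname{dist}(u_{t_c},V)\ge\frac{k\operatorname{dist}(y,V)}{9\tau},$$
and (1) gives $E(\epsilon)\ge c\gamma^{4/\epsilon}$.

*Type III.* There are a subset $S_1\subset S_0$ with $\gamma u\in\operatorname{conv}S_1$ and a support vector $y$ outside $V_1=\operatorname{span}S_1$. As long as only support vectors have been used we have $s_t=\gamma t$, so (2) gives
$$h_t\ge\epsilon\gamma^2t\ln(\tau/t). \tag{12}$$
Call an update *neutral* if it uses a pattern $\gamma u+x\in S_1$ with $z_t\cdot x\le0$. Such a pattern always exists, and by (12) it is misclassified for $t\le\tau$. The run has three initial stages.

1. Make neutral updates until time $\lceil\tau/4\rceil$. During this stage $\|z_t\|^2\le t$.
2. Use $y$ for $k=\lfloor\epsilon\gamma^2\tau/8\rfloor$ updates. For large $\tau$ this is legitimate, because $\|z_t\|\le\sqrt\tau+k$ while (12) gives $h_t\ge\epsilon\gamma^2\tau/4$ on $[\tau/4,\tau/2]$.
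3. Make neutral updates until time $\lceil\tau\rceil$.

The weight vector is now at distance $2D\equiv k\operatorname{dist}(y,V_1)$ from $V_1$, and $D\ge c\epsilon\tau$. Complete the run in any way.

If $t_c\le\lceil\tau\rceil+D$, the final distance from $V_1$ is at least $D$. Since $u\in V_1$, we get $\|u_{t_c}-u\|\ge D/(9\tau)$, and (1) gives $1-f\ge c\epsilon^2$. Otherwise the pattern used in the last update shows, by (2), that
$$f\le\frac{C(t_c-1)}\gamma+O(1/\tau)\le(1+D/\tau)^{-\epsilon}+O(1/\tau)\le1-c\epsilon^2+O(1/\tau).$$
In both cases $E(\epsilon)\ge c\epsilon^2$. ∎

*Remark 3.* A run on a set of type I may also begin with $\lfloor\gamma^{2/\epsilon}\tau\rfloor$ updates on a pattern which is not a support vector. That pattern keeps a fixed share of the total weight as $b\to\infty$, and $\|a_{t_c}\|/t_c$ stays bounded away from $\gamma$. The hyperplane nevertheless becomes optimal. Thus exactness cannot be established by comparing the margin achieved with the upper bound $\|a_t\|/t$, as is done in [13,14].

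The constants of Lemma 1 are exponential in $\dim W$. When the patterns are presented in epochs, an explicit exponent is available in which the dimension does not appear.

**Theorem 4.** *Suppose that $\operatorname{conv}S$ contains the disc $\{\gamma u+x:\ x\in\operatorname{span}S,\ x\perp u,\ \|x\|\le r\}$. Let the patterns be presented in epochs, each of which contains every pattern and consists of at most $m$ presentations. If*
$$0<\epsilon\le\min\Big\{1,\ \Big(\frac r{5m\gamma}\Big)^2\Big\},$$
*then the $\ell$-margitron has $f\to1$ and $u_{t_c}\to u$ as $b\to\infty$.*

*Proof.* In this proof the constants in $O(\cdot)$ may depend on $S$, $m$ and $\epsilon$. For a weight vector $a$ let $v=a/\|a\|$ and $\xi=\|a\|/(\gamma\tau)$, so that the normalised threshold is $C=\gamma\xi^{-\epsilon}$. Define
$$G(a)=\|a\|-u\cdot a\ge0,\qquad\Phi(a)=G(a)-\tfrac12\epsilon\gamma\tau(1-\xi)^2 .$$
Then $\nabla\Phi=\theta v-u$ with $\theta=1+\epsilon(1-\xi)$.

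We claim that for large $\tau$ an epoch which starts with $\xi\le1$ and $\Phi\ge1$ decreases $\Phi$. Let $v,\xi,\theta,C$ refer to its start and put $\omega^2=1-u\cdot v=G/\|a\|\le1$. From $\Phi\ge1$ we get
$$\omega^2\ge\frac1\tau,\qquad\omega^2\ge\frac{\epsilon(1-\xi)^2}{2\xi}. \tag{13}$$
The second inequality and $\omega\le1$ force $\xi\ge\epsilon/4$. Hence the direction, the normalised threshold and $\nabla\Phi$ change by only $O(1/\tau)$ during the epoch.

It also follows that $\epsilon\ln(1/\xi)\le\ln4$. Now $e^x-1\le2.2x$ on $[0,\ln4]$, and $\ln(1/\xi)\le(1-\xi)/\sqrt\xi$. So (13) gives
$$C-\frac\gamma\theta\le\gamma\big(\xi^{-\epsilon}-1+\epsilon(1-\xi)\big)\le3.2\,\gamma\epsilon\,\frac{1-\xi}{\sqrt\xi}\le4.6\,\gamma\sqrt\epsilon\,\omega\le0.92\,\frac{r\omega}m .$$

An update with $y$ requires $v\cdot y\le C+O(1/\tau)$ and changes $\Phi$ by at most $\theta(v\cdot y-\gamma/\theta)+O(1/\tau)$. Because of the disc, some pattern has
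$$v\cdot y\le\gamma\,u\cdot v-r\sqrt{1-(u\cdot v)^2}\le C-r\omega .$$
As $\omega\ge\tau^{-1/2}$, this pattern causes an update when it is presented. The total change of $\Phi$ is therefore at most $-0.08\,\theta r\omega+O(1/\tau)<0$, as claimed.

Initially $\Phi<0$, and an epoch starting with $\xi\le1$ changes $\Phi$ by $O(1)$. Every such epoch contains an update, so there is a first epoch which starts with $\xi>1$. At its start $\Phi\le O(1)$ and $\|a\|=\gamma\tau+O(1)$. Hence $G=O(1)$ and $u\cdot a\ge\gamma\tau-O(1)$.

After $j\le\tau$ further updates we have $\xi\ge1+(j-O(1))/\tau$, and so $C-\gamma\le-\epsilon\gamma j/(4\tau)+O(1/\tau)$. By (8) an update raises $G$ by at most $C-\gamma+O(1/\tau)$. Summation gives
$$0\le G\le O(1)-\frac{\epsilon\gamma j^2}{8\tau}.$$
The run must therefore end within $O(\sqrt\tau)$ further updates, with $f>\xi^{-\epsilon}=1-O(\tau^{-1/2})$. Convergence of the direction follows from (1). ∎

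*Remark 4.* By (7) every set of type I contains such a disc. Theorem 4 includes $\epsilon=1$. Thus the classical Perceptron with margin, presented cyclically with $m$ patterns, tends to the maximum margin hyperplane whenever $\gamma\le r/(5m)$.

## 4 Examples

We examine two families analytically. The normalisation $\|y\|\le1$ is dropped, which affects neither $E$ nor the condition of Theorem 4. The first example shows that the critical exponent marks a genuine transition, and that the constants of Theorem 1 must depend on the training set.

**Proposition 1.** *For the patterns $y_\pm=(1,\pm\lambda)$ with $\lambda>0$, and $0<\epsilon\le1$, the $t$-margitron has $E(\epsilon)=0$ if and only if $\epsilon\le\lambda^2$. If $\epsilon=4\lambda^2$, then $E(\epsilon)\ge\epsilon/11$.*

*Proof.* Here $\gamma=1$, and $h_t=t((\tau/t)^\epsilon-1)$ is concave with $h_t\le\epsilon(\tau-t)$. Let $n_\pm$ count the updates with $y_\pm$ and let $D=n_+-n_-$. The pattern $y_\pm$ is misclassified when $\pm\lambda^2D\le h_t$. In particular $t_c>\tau$.

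Let $\epsilon\le\lambda^2$. An update with $y_\pm$ at a time $t\le\tau$ requires $\pm D\le\tau-t$, i.e. $n_\pm\le\tau/2$. So $|D|\le2$ at the first time after $\tau$. From then on $h_t<0$ and every update reduces $|D|$. Hence $f\to1$.

Let $\epsilon>\lambda^2$. Use $y_+$ whenever it is misclassified, i.e. whenever $n_+\le\psi(t)\equiv(t+h_t/\lambda^2)/2$. The function $\min\{t,\psi(t)\}$ is concave with slope at most $1$, so induction gives $n_+\ge\min\{t,\psi(t)\}-1$. Now $\psi(t)/\tau$ depends only on $t/\tau$, with $\psi(\tau)=\tau/2$ and $\psi'(\tau)<0$. So $n_+$ eventually exceeds $\nu\tau-O(1)$ for some $\nu>1/2$ independent of $\tau$.

At convergence $1-f\ge\lambda^2|D|/t_c$ and $D\ge2\nu\tau-t_c-O(1)$. The last update also shows that $\lambda^2|D|\ge\epsilon(t_c-\tau)-O(1)$. With $q=\tau/t_c$ we obtain
$$1-f\ge\max\{\lambda^2(2\nu q-1),\ \epsilon(1-q)\}-O(1/\tau),$$
and the maximum is bounded away from $0$. If $\epsilon=4\lambda^2$, then $\psi(t)\ge t$ for $t\le3\tau/4$. We may then take $\nu=3/4$, and the maximum is at least $\epsilon/11$. ∎

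The second example shows that the factor $m$ in Theorem 4 need not be harmful, because the margin may shrink like $1/m$.

**Proposition 2.** *Let $d\ge2$ and $\delta>0$. There is $\epsilon_0(d,\delta)>0$ with the following property for all large $m$. Draw $m$ standard Gaussian points in $\mathbb R^d$, labelled by the sign of their first coordinate and not augmented. With probability at least $1-\delta$, the cyclic $\ell$-margitron with any $\epsilon\le\epsilon_0$ tends to their maximum margin hyperplane as $b\to\infty$.*

*Proof.* Write the patterns as $(\mu_i,x_i)$ with $0<\mu_1<\dots<\mu_m$. The $x_i$ are independent standard Gaussian vectors in $\mathbb R^{d-1}$, independent of the $\mu_i$. We choose constants $k_0,A,A',k,r$ in turn, depending only on $d$ and $\delta$, so that the exceptional events below have total probability at most $\delta$.

For suitable $k_0$ and $A$ the convex hull of $x_1,\dots,x_{k_0}$ contains the unit ball and $\mu_{k_0}\le A/m$. Write $u=(u^0,w)$. Some $i\le k_0$ has $w\cdot x_i\le-\|w\|$, so $0<\gamma\le A/m-\|w\|$. Since $\gamma u\in\operatorname{conv}S$ we have $u^0>0$, and hence $u^0\ge1/2$ for large $m$.

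Every support vector therefore satisfies $\mu_i\le2A(1+\|x_i\|)/m$. The half-normal density is at most $1$. So the expected number of patterns with this property and with $\|x_i\|>A'$ is at most $2A\,\mathbb E[(1+\|x\|)\mathbf 1_{\|x\|>A'}]$, which is small for large $A'$. The expected number of patterns with $\mu_i\le2A(1+A')/m$ is bounded. By Markov's inequality we may thus assume that all support vectors are among the first $k$ patterns.

For suitable $r>0$ the affine hull of any $d-1$ of $x_1,\dots,x_k$ is at distance at least $2r$ from the origin. Indeed, the least such distance is almost surely positive and its law does not depend on $m$. Let $\Pi\subset\mathbb R^{d-1}$ be the convex hull of the $x_i$ belonging to support vectors. By Carathéodory's theorem its boundary avoids the open ball of radius $2r$. But $\Pi$ contains $\gamma w$, whose norm is at most $A^2/m^2<r$. So $\Pi$ contains the ball of radius $r$ about $\gamma w$.

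Dropping the first coordinate maps the hyperplane $u\cdot y=\gamma$ bijectively onto $\mathbb R^{d-1}$ without increasing distances. Hence $\operatorname{conv}S$ contains the disc of Theorem 4. As $m\gamma\le A$, we may take $\epsilon_0=\min\{1,(r/(5A))^2\}$. ∎

## 5 Conclusions

We determined, for every separable training set and small $\epsilon$, the margin which the Margitron loses in the limit of large $b$ under the worst order of presentation. Nothing is lost precisely when the set is regular and spanned by its support vectors. The loss is exponentially small in $1/\epsilon$ for the other regular sets and of order $\epsilon^2$ for the remaining ones, which have measure zero. On any fixed training set the cost of accuracy $\delta$ accordingly falls from $O(\delta^{-1}\ln\delta^{-1})$ to $O(\delta^{-1})$ updates.

Our constants depend on the training set, and we do not claim that they account numerically for the experiments of [13]. Some such dependence is unavoidable, since two patterns chosen after $\epsilon$ already force a loss proportional to $\epsilon$.
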